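# CLOSED-FORM TRAINING AND ITS LIMITS: WHICH LINEAR NETWORKS HAVE A GRADIENT FLOW SOLVABLE BY QUADRATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a two-layer linear network with scalar input and output, both the Hessian spectrum and the training trajectory are known in closed form. Exact trajectories of other wide networks have required aligned or suitably balanced initial weights, and it has been unclear whether these assumptions can be removed. We settle this question for all fully connected, bias-free linear networks trained by gradient flow on the squared loss, where a closed form means a solution by quadratures from generic initial weights. First, we solve the three-layer network with scalar input and output, for *arbitrary widths and almost every initialization*. Its training traces a straight line on the Jacobian of a hyperelliptic curve, which yields formulas for the output and the Hessian trace at all times. Second, we classify the solvable architectures. For almost every dataset, a network with at least two layers is solvable exactly when either (i) its input and output are scalar and no three consecutive hidden layers are wider than one, or (ii) it has a scalar input and just one hidden unit. Restricting to white inputs only adds the networks with one hidden unit and any input size. The impossibility proof shows that every other architecture degenerates to an Airy equation or to an unsolvable hypergeometric equation.

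## 1 INTRODUCTION

**Motivation.** Exactly solvable models let us study curvature and training without approximation. The paper *Cracking the Hessian* (Anonymous, n.d.; CtH below) finds every Hessian eigenvalue and eigenvector of two-layer linear and ReLU networks with scalar input and output. It closes with two directions: identifying further networks that admit closed forms, and following the formulas through training. The second direction requires the trajectory, because a formula for the Hessian at given weights does not say which weights training will reach. We therefore ask which networks have a closed-form trajectory.

**Challenges in Deciding Solvability.** CtH points to the Abel–Ruffini theorem as the barrier to closed-form spectra. For trajectories, the corresponding barrier comes from differential Galois theory, and three difficulties arise. There are infinitely many architectures, so the obstruction must pass from small networks to large ones. A hypothetical solution may be singular exactly at the special weights where we can compute. Finally, some networks that look intractable are solvable, but only through abelian functions.

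**Contributions.** For gradient flow on the squared loss, we:

**(1).** Solve the three-layer linear network with scalar input and output, at any widths and from almost any initialization, and obtain its Hessian trace throughout training (Section 3.1).

**(2).** Determine all linear architectures that are solvable by quadratures, for almost every dataset and for almost every dataset with white inputs (Section 3.2).

**(3).** Extend the negative result to individual datasets with scalar targets, to balanced two-layer networks with scalar output, and to ReLU networks whose inputs lie in a half-space (Section 4).

## 2 RELATED WORK

**Relevance of Exact Solutions.** *(i) Curvature:* Besides CtH, Singh et al. (2026) describe Hessian spectra at general width and depth under additional assumptions. *(ii) Dynamics:* Exact trajectories of linear networks underlie much of what is known about stage-like learning (Saxe et al., 2014) and about the passage from lazy to rich training (Kunin et al., 2024; Dominé et al., 2025). *(iii) Conservation laws:* Gradient flow preserves the imbalance between adjacent layers (Arora et al., 2018; Du et al., 2018), and Marcotte et al. (2023) study when these exhaust the data-independent laws. The conserved quantities we consider may be transcendental and may depend on the data.

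**Prior Work and Limitations.** Saxe et al. (2014) treat any depth, with white inputs and initial weights aligned with the data. Fukumizu (1998) and Braun et al. (2022) solve two-layer networks with white inputs and balanced weights. Tarmoun et al. (2021) and Dominé et al. (2025) allow an imbalance proportional to the identity. Kunin et al. (2024) solve a single hidden unit, and Xu & Ziyin (2025) solve two layers of any width on one-dimensional data. *To our knowledge, no wide network with more than two layers has been solved from generic initial weights, and these restrictions have not been shown to be necessary.*

**Origins of the Tools.** Our three-layer reduction leads to the integrable system of Garnier (1919) and the equations of Dubrovin (1975), whose solution is classical. Our definition of solvability is an algebraic version of solvable structures (Basarab-Horwath, 1991). Obstructions from linearized equations go back to Ziglin (1982) and Morales-Ruiz & Ramis (2001). Casale (2009) obtained such obstructions to integration by quadratures, using the groupoid of Malgrange (2001), and Casale & Davy (2022) study its specialization. Appendix A.3 adapts these ideas and proves the version we need. The Airy limit at a fold is standard in slow–fast dynamics (Mishchenko & Rozov, 1980).

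## 3 CLOSED FORM OF THE GRADIENT FLOW

**Setup.** An architecture is a list of widths $(d_0,\dots,d_B)$ with $B\ge2$, input size $d_0$ and output size $d_B$. The network is $f_\theta(x)=W_B\cdots W_1x$, with $W_b\in\mathbb R^{d_b\times d_{b-1}}$, and the loss is $\frac1{2n}\sum_i\|f_\theta(x_i)-y_i\|^2$. We write $\mathbf H_{\rm L}$ for its Hessian. With $\Sigma=\frac1n\sum_ix_ix_i^\top$ and $Y=\frac1n\sum_iy_ix_i^\top$, gradient flow is

$$\dot W_b=(W_B\cdots W_{b+1})^\top\,(Y-W_B\cdots W_1\Sigma)\,(W_{b-1}\cdots W_1)^\top. \tag{1}$$

We consider two classes of data: the *general* class, in which $\Sigma$ is any positive definite matrix, and the *white* class, in which $\Sigma=I$. "Almost every dataset" refers to Lebesgue measure on $(\Sigma,Y)$ in the first class and on $Y$ in the second.

> **Definition 3.1.** A nonzero vector field $X$ with algebraic coefficients is *solvable by quadratures*, or *solvable*, if the following holds. After appending finitely many auxiliary variables, whose velocities are algebraic functions of all the variables, the enlarged field $\tilde X$ in $M$ variables admits linearly independent 1-forms $\Omega_1,\dots,\Omega_{M-1}$ with algebraic coefficients such that
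> $$\Omega_i(\tilde X)=0,\qquad d\Omega_i\wedge\Omega_1\wedge\dots\wedge\Omega_{i-1}=0. \tag{2}$$

Complex coefficients are allowed. The second condition says that each form is closed modulo the earlier ones. Integrating $\Omega_1$ thus gives a conserved quantity. On its level sets we can integrate $\Omega_2$, and so on until only the trajectory remains. A final integral recovers the time.

The definition covers every formula for $\theta(t)$ built from $t$ and $\theta(0)$ by algebraic operations, exponentials and integrals (Lemma A.1). Roots of polynomials of any degree are permitted, and so are eigendecompositions and matrix exponentials. Multiplying $X$ by a nonzero algebraic function does not affect solvability.

### 3.1 THREE-LAYER NETWORK

Let $f_\theta(x)=g(\theta)x$, where $g=w^\top Wv$ and $W\in\mathbb R^{m\times m'}$. After transposing if necessary, $m\le m'$. Following CtH, write $\sigma_x^2=\Sigma$, $\overline{yx}=Y$ and $\overline{\delta x}=\sigma_x^2g-\overline{yx}$, so that $\dot\theta=-\overline{\delta x}\,\nabla g$. We assume $\overline{\delta x}\neq0$ initially, as otherwise the weights do not move. Its sign is then constant, and we can use the clock $\tau=-\int_0^t\overline{\delta x}\,dt$. With primes denoting $d/d\tau$,

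$$w'=Wv,\qquad W'=wv^\top,\qquad v'=W^\top w. \tag{3}$$

The imbalance matrices $C_1=W^\top W-vv^\top$ and $C_2=WW^\top-ww^\top$ are conserved. Since $C_1$ has rank at most $m+1$,

$$R(\lambda)=\lambda^{m+1-m'}\det(\lambda-C_1)\det(\lambda-C_2)$$

is a monic polynomial of degree $2m+1$, fixed by the initialization. If its roots are simple, $\nu^2=R(\lambda)$ is a hyperelliptic curve of genus $m$.

We use the classical solution of the Jacobi inversion problem (Baker, 1897; Buchstaber et al., 1997). Let $\boldsymbol\sigma(u)$, $u\in\mathbb C^m$, be the Kleinian sigma function of the curve $(2\nu)^2=4R(\lambda)$. It is a Riemann theta function times a Gaussian factor. Put $\wp_{jk}=-\partial_j\partial_k\log\boldsymbol\sigma$, with further indices denoting further derivatives. If $(\mu_j,\nu_j)$, $j\le m$, are points of the curve with distinct $\mu_j$, then

$$u_k=\sum_{j=1}^m\int_\infty^{(\mu_j,\nu_j)}\frac{\lambda^{k-1}\,d\lambda}{2\nu}\quad\Longrightarrow\quad\prod_{j=1}^m(\lambda-\mu_j)=\lambda^m-\sum_{k=1}^m\wp_{mk}(u)\lambda^{k-1}. \tag{4}$$

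> **Theorem 3.1.** Suppose that $R(\lambda)\det(\lambda-WW^\top)$ has simple roots at initialization, as it does for almost all initial weights. Let $\mu_j$ be the eigenvalues of $WW^\top$, and put $\nu_j=\frac12\mu_j'\prod_{l\ne j}(\mu_j-\mu_l)$. Then $\nu_j^2=R(\mu_j)$, and the vector $u$ in eq. (4) satisfies
> $$u(\tau)=u(0)+\tau e_m.$$
> Throughout training,
> $$\det(\lambda-WW^\top)=\lambda^m-\sum_k\wp_{mk}(u)\lambda^{k-1},\qquad g=\tfrac12\wp_{mmm}(u),\qquad t=\int_0^\tau\frac{ds}{\overline{yx}-\sigma_x^2\,g(s)}.$$
> The weights are algebraic functions of $C_1$, $C_2$ and the $\mu_j$.

The proof, in Appendix A.1, applies the rank-one determinant formula on both sides of $W$. This gives a closed system of equations for its singular values.

**The Hessian Along Training.** One more derivative of the same function gives the curvature.

> **Corollary 3.1.** In the setting of Theorem 3.1, $\operatorname{tr}\mathbf H_{\rm L}=\frac12\sigma_x^2\,\wp_{mmmm}(u)$. At a global minimum this is also the largest Hessian eigenvalue. The trace is convex in $\tau$, so once it starts to grow during training, it never decreases.

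### 3.2 ALL LINEAR NETWORKS

Call a hidden layer *wide* if it has at least two units.

> **Theorem 3.2.** Fix an architecture with $B\ge2$ and one of the two data classes. Consider the conditions:
>
> **(i)** $d_0=d_B=1$, and no three consecutive hidden layers are wide;
>
> **(ii)** $B=2$ and $d_1=1$, and either $d_0=1$ or the class is white.
>
> If (i) or (ii) holds, the flow (1) is solvable by quadratures for every dataset in the class. Otherwise, for almost every dataset in the class, it is not solvable by quadratures.

The positive half is proved in Appendix A.2 and the negative half in Appendices A.3 and A.4. The negative half holds one dataset at a time, so it also excludes formulas tailored to the given data.

**Exactly Two Wide Families Are Solvable.** If every hidden layer is wide, the list consists of $(1,m,1)$, which is the model of CtH, and $(1,m',m,1)$, which is the model of Theorem 3.1. A fourth layer, a second input or a second output destroys solvability.

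**Four Minimal Obstructions.** Deleting units, removing scalar layers and transposing reduce every unsolvable architecture to one of the following.

| Architecture | Inputs | Equation obtained in a limit |
|---|---|---|
| $(2,2,1)$ | white | hypergeometric |
| $(2,1,1,1)$ | white | Airy |
| $(2,1,1)$ | general | Airy |
| $(1,2,2,2,1)$ | scalar | Airy |

**The Role of the Hessian.** Perturbations of a trajectory obey $\dot\xi=-\mathbf H_{\rm L}\xi$. In the model of CtH, the bulk eigenvectors stay fixed during training, so this equation splits into scalar equations on the bulk. In the first and last rows of the table, the eigenvectors of a Hessian block rotate, and the equation cannot be integrated.

The middle rows contain the width-one model of CtH as a fast subsystem. Its sharpness at a minimum is $\sigma_x^2(w^2+v^2)$, which vanishes at the complex weights $v=\pm iw$. A slow drift through such a point produces the Airy equation. Complex weights matter because the identities (2) continue analytically from any open set of real weights.

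## 4 EXTENDING THE KEY RESULTS

The following consequences are proved in Appendix A.5.

### 4.1 INDIVIDUAL DATASETS

With scalar targets, symmetry can remove the words "almost every".

> **Corollary 4.1.** If $d_0=d_B=1$ and three consecutive hidden layers are wide, the flow is unsolvable for every dataset with $\sigma_x>0$. If $d_0\ge2$, $d_B=1$, the inputs are white and (ii) fails, it is unsolvable for every $Y\ne0$.

### 4.2 BALANCED INITIALIZATION

The known solutions for balanced weights assume white inputs. This assumption cannot simply be dropped.

> **Corollary 4.2.** For widths $(d_0,m,1)$ with $d_0\ge2$, the restriction of the flow to the balanced weights $W_1W_1^\top=W_2^\top W_2\neq0$ is unsolvable for almost every $(\Sigma,Y)$.

### 4.3 RELU NETWORKS

The cell-wise viewpoint of CtH transfers the obstruction to a nonlinear model.

> **Corollary 4.3.** Suppose that the inputs lie in an open half-space through the origin, and that the linear flow on this dataset is unsolvable. Then the bias-free ReLU network with the same widths has an activation region on which its gradient flow is unsolvable.

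## 5 CONCLUSION AND DISCUSSION

**Summary.** Closed-form training extends from the two-layer scalar model to three layers of arbitrary width, and to chains of such blocks joined through single units. For almost every dataset, the only other solvable linear networks with a hidden layer have one hidden unit and white or scalar inputs.

**Limitations and Future Work.** We treat gradient flow, not finite step sizes. The negative result excludes quadratures, but it does not exclude formulas that take Airy, hypergeometric or other special functions as primitives. It concerns generic initial weights, so special families such as the aligned weights of Saxe et al. (2014) can remain solvable. In particular, we do not classify balanced networks with three or more layers and white inputs. The softmax model of CtH is not algebraic and would need a separate argument.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. All proofs are in Appendix A.

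## REFERENCES

Anonymous. Cracking the Hessian: Closed-form Hessian spectra for fundamental neural networks. Manuscript, n.d.

S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

H. F. Baker. *Abel's Theorem and the Allied Theory*. Cambridge, 1897.

P. Basarab-Horwath. Integrability by quadratures for systems of involutive vector fields. *Ukrainian Math. J.*, 1991.

L. Braun, C. Dominé, J. Fitzgerald, A. Saxe. Exact learning dynamics of deep linear networks with prior knowledge. *NeurIPS*, 2022.

V. Buchstaber, V. Enolskii, D. Leykin. Kleinian functions, hyperelliptic Jacobians and applications. *Rev. Math. Math. Phys.*, 1997.

G. Casale. Morales-Ramis theorems via Malgrange pseudogroup. *Ann. Inst. Fourier*, 2009.

G. Casale, D. Davy. Spécialisation du groupoïde de Galois d'un champ de vecteurs. *Ann. Inst. Fourier*, 2022.

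C. Dominé et al. From lazy to rich: Exact learning dynamics in deep linear networks. *ICLR*, 2025.

S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.

B. Dubrovin. Periodic problems for the Korteweg–de Vries equation in the class of finite band potentials. *Funct. Anal. Appl.*, 1975.

K. Fukumizu. Effect of batch learning in multilayer neural networks. *ICONIP*, 1998.

R. Garnier. Sur une classe de systèmes différentiels abéliens déduits de la théorie des équations linéaires. *Rend. Circ. Mat. Palermo*, 1919.

E. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

D. Kunin et al. Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*, 2024.

B. Malgrange. Le groupoïde de Galois d'un feuilletage. *Monogr. Enseign. Math.* 38, 2001.

S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow. *NeurIPS*, 2023.

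E. Mishchenko, N. Rozov. *Differential Equations with Small Parameters and Relaxation Oscillations*. Plenum, 1980.

J. Morales-Ruiz, J.-P. Ramis. Galoisian obstructions to integrability of Hamiltonian systems. *Methods Appl. Anal.*, 2001.

M. van der Put, M. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

J. Singh, E. Monzio Compagnoni, A. Orvieto. How the Hessian-spectrum of neural networks depends on data. arXiv:2607.13631, 2026.

S. Tarmoun, G. França, B. Haeffele, R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. *ICML*, 2021.

Y. Xu, L. Ziyin. Three mechanisms of feature learning in a linear network. *ICLR*, 2025.

S. Ziglin. Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics I. *Funct. Anal. Appl.*, 1982.

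## A PROOFS

### A.1 THREE-LAYER NETWORK

*Proof of Theorem 3.1.*

**The hypothesis is generic.** It asks that a discriminant, which is a polynomial in $\theta$, be nonzero. One example therefore suffices. Take $W$ diagonal with distinct positive $\mu_j$. Replace $w,v$ by $\varepsilon w,\varepsilon v$, where $w_j^2$ and $v_j^2$ are nonzero and different for each $j\le m$. The roots are then $\mu_j$, $\mu_j-\varepsilon^2w_j^2+O(\varepsilon^4)$, $\mu_j-\varepsilon^2v_j^2+O(\varepsilon^4)$, and one root of size $O(\varepsilon^2)$. They are distinct for small $\varepsilon\neq0$.

**Solving for the singular values.** For $\tau$ near $0$, take a singular value decomposition $W=\sum_j\sqrt{\mu_j}\,a_jb_j^\top$. By eq. (3),

$$\mu_j'=2\sqrt{\mu_j}\,\langle a_j,w\rangle\langle b_j,v\rangle .$$

Put $\Pi_j=\prod_{l\ne j}(\mu_j-\mu_l)$. Let $\lambda\to\mu_j$ in the identity

$$\det(\lambda-C_2)=\det(\lambda-WW^\top)\big(1+w^\top(\lambda-WW^\top)^{-1}w\big)$$

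and in its analogue for $C_1$. This gives

$$\det(\mu_j-C_2)=\langle a_j,w\rangle^2\,\Pi_j,\qquad \det(\mu_j-C_1)=\langle b_j,v\rangle^2\mu_j^{m'-m}\,\Pi_j.$$

Multiplying, we find $R(\mu_j)=(\mu_j'\Pi_j/2)^2=\nu_j^2$. By Lagrange interpolation,

$$u_k'=\sum_j\frac{\mu_j^{k-1}\mu_j'}{2\nu_j}=\sum_j\frac{\mu_j^{k-1}}{\Pi_j}=\begin{cases}0,&k<m,\\1,&k=m.\end{cases} \tag{5}$$

Equation (4) now gives the characteristic polynomial of $WW^\top$, and in particular $\operatorname{tr}WW^\top=\wp_{mm}(u)$. Since $(\operatorname{tr}WW^\top)'=2g$, we obtain the formula for $g$. These identities extend along the trajectory by analytic continuation. The formula for $t$ is the definition of the clock.

**Recovering the weights.** The same determinant identity gives

$$w^\top(\lambda-C_2)^{-1}w=1-\frac{\prod_j(\lambda-\mu_j)}{\det(\lambda-C_2)},\qquad v^\top(\lambda-C_1)^{-1}v=1-\frac{\lambda^{m'-m}\prod_j(\lambda-\mu_j)}{\det(\lambda-C_1)}.$$

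The eigenvalues of $C_2$ and the nonzero eigenvalues of $C_1$ are simple. Also, $v$ lies in the range of $C_1$. Indeed, if $v$ is outside the row space of $W$, that range is the span of $v$ and the rows. If $v$ is inside, simplicity of the roots of $R$ forces $\operatorname{rank}C_1\ge m$, so the range is the row space.

The residues above therefore determine the coordinates of $w$ and $v$ in the respective eigenbases, up to signs. The matrices $WW^\top=C_2+ww^\top$ and $W^\top W=C_1+vv^\top$ then determine each $a_jb_j^\top$ up to sign. The initialization fixes the branches. $\square$

*Proof of Corollary 3.1.* We have $\mathbf H_{\rm L}=\sigma_x^2\nabla g\nabla g^\top+\overline{\delta x}\,\nabla^2g$, and $\nabla^2g$ has zero diagonal. Hence $\operatorname{tr}\mathbf H_{\rm L}=\sigma_x^2\|\nabla g\|^2=\sigma_x^2g'$. At a global minimum $\overline{\delta x}=0$, so only the rank-one term remains. Differentiating twice more and using that $g$ is a cubic form,

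$$g'''=4\|\nabla^2g\,\nabla g\|^2+12\,g(\nabla g),\qquad g(\nabla g)=(Wv)^\top(wv^\top)(W^\top w)=g^2.$$

So the trace is convex in $\tau$, and $\tau$ is monotone in $t$. $\square$

### A.2 THE SOLVABLE ARCHITECTURES

A function of $x$ is *Liouvillian* if it lies in a field built from $\mathbb C(x)$ in finitely many steps. Each step adjoins either an algebraic element, or a function $z$ such that $dz$ or $dz/z$ has coefficients in the preceding field.

**Lemma A.1.** *An algebraic vector field $X$ in $N$ variables is solvable if it has $N-1$ independent Liouvillian first integrals. It is also solvable if its flow $\varphi_t(x)$ is Liouvillian in $(t,x)$.*

*Proof.* Let $z_1,\dots,z_r$ be the transcendental generators of a tower containing the integrals. Then $dz_i$ or $dz_i/z_i$ equals a form $\omega_i=\sum_j a_{ij}(x,z_{<i})\,dx_j$ with algebraic $a_{ij}$. Regard the $z_i$ as auxiliary variables. Put $\Omega_i=dz_i-\omega_i$ or $dz_i/z_i-\omega_i$, and define the velocities of the $z_i$ by $\Omega_i(\tilde X)=0$.

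Closedness of $\omega_i$ and conservation of the integrals are algebraic identities in $(x,z(x))$. They hold identically in $(x,z)$, because the $z_i$ are algebraically independent over $\mathbb C(x)$. Thus the $\Omega_i$, followed by the differentials of the integrals, satisfy eq. (2).

For the second claim, apply the first to $X+\partial_t$, whose first integrals are the components of $\varphi_{-t}(x)$. $\square$

*Proof of the positive half of Theorem 3.2.*

**Case (i).** Cut the network at its layers of width one. Then $W_B\cdots W_1=\prod_jg_j$, where the factors use disjoint weights and each has at most three layers. The flow is an algebraic multiple of the direct sum of the fields $\nabla g_j/g_j$. We first check that each summand is solvable.

For one layer there is one variable, and nothing to prove. For two layers, $w\pm v$ evolves by the factor $e^{\pm\tau}$, and Lemma A.1 applies.

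For three layers, list the differentials of the entries of $C_1$ and $C_2$, followed by $\omega_1,\dots,\omega_{m-1}$, where $\omega_k=\sum_j\mu_j^{k-1}d\mu_j/(2\nu_j)$. These forms vanish on the field by eq. (5). Each $\omega_k$ is closed when $C_1,C_2$ are held fixed. By the Vandermonde determinant, $\omega_1,\dots,\omega_m$ span the same space as the $d\mu_j$. Since $C_1,C_2,\mu$ determine the weights up to finitely many choices, the list together with $\omega_m$ spans all 1-forms. Discarding each form that depends on earlier ones leaves a system satisfying eq. (2).

Finally, a direct sum of solvable fields is solvable. For each enlarged summand $\tilde X_j$, choose an algebraic form $\alpha_j$ in its variables with $\alpha_j(\tilde X_j)=1$. For dimension reasons, $\alpha_j$ is closed modulo the forms of that summand. List the forms of all summands, followed by the differences $\alpha_j-\alpha_1$.

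**Case (ii).** This is the known Riccati case (see Section 2). Rescaling time if $d_0=1$, assume $\Sigma=I$. Let $v=W_1^\top$, $w=W_2$ and $\theta=(v,w)$. The quantity $c=\|w\|^2-\|v\|^2$ is conserved, and

$$\dot\theta=S\theta-\tfrac12\|\theta\|^2\theta,\qquad S=\begin{pmatrix}-\frac c2I&Y^\top\\Y&\frac c2I\end{pmatrix}.$$

The solution $\theta(t)=e^{tS}\theta_0\big(1+\int_0^t\|e^{sS}\theta_0\|^2ds\big)^{-1/2}$ is Liouvillian, so Lemma A.1 applies. $\square$

### A.3 AN OBSTRUCTION THAT SURVIVES LIMITS

Here the fields $X$, $\tilde X$ and $X_\varepsilon$ are nonzero and have algebraic coefficients over $\mathbb C$.

A *$k$-frame* is the $k$-jet at $0$ of a local biholomorphism $\gamma:(\mathbb C^N,0)\to\mathbb C^N$. A holomorphic vector field $\xi$ moves $\gamma$ by composition, with velocity equal to the $k$-jet of $\xi\circ\gamma$. This identifies the tangent vectors at $\gamma$ with the $k$-jets of vector fields at $\gamma(0)$. In particular, $X$ induces an algebraic field $X^{(k)}$ on the space of frames. Let $\mathfrak g_k(X)$ be the common kernel, at a generic frame, of the differentials of all algebraic first integrals of $X^{(k)}$.

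Define iterated brackets by $\delta_0(\xi)=\xi$ and $\delta_{j+1}=[\delta_j,\delta_j]$, with separate arguments in the two slots. The value of $\delta_k$ at a point is a multilinear function of the $k$-jets of its $2^k$ arguments.

Call $X$ **$k$-tame** if $\delta_k$ vanishes on $\mathfrak g_k(hX)$ for every nonzero algebraic function $h$. This property is unchanged by algebraic changes of coordinates and by multiplication of $X$ by such a function. Call a family of fields **tame** if all its members are $k$-tame for a single $k$.

A field $X$ is a *factor* of $\tilde X$ if, in suitable algebraic coordinates, $\tilde X=X(x)\cdot\partial_x+Z(x,z)\cdot\partial_z$.

**Lemma A.2.** *A factor of a $k$-tame field is $k$-tame.*

*Proof.* Since $hX$ is a factor of $h\tilde X$, it suffices to treat $h=1$. Let $x\in\mathbb C^N$. For a generic frame $\gamma=(\gamma_x,\gamma_z)$, let $\rho(\gamma)$ be the restriction of $\gamma_x$ to its first $N$ arguments. The map $\rho$ is dominant and sends $\tilde X^{(k)}$ to $X^{(k)}$.

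The Taylor coefficients of $\rho(\gamma)^{-1}\circ\gamma_x$ are first integrals of $\tilde X^{(k)}$. Differentiating them along $\xi\in\mathfrak g_k(\tilde X)$ shows that, to order $k$, the $x$-component of $\xi$ depends only on $x$ and equals $d\rho(\xi)$. Brackets of such jets project to brackets. Hence $\delta_k$ vanishes on $d\rho(\mathfrak g_k(\tilde X))$.

It remains to identify this image. Let $\mathbb K\subset\mathbb E$ be the fields of algebraic functions on the two frame spaces, and let $\mathbb K_0,\mathbb E_0$ be their subfields of first integrals. A differential field is linearly disjoint, over its own constants, from the constants of any extension (Kolchin, 1973, Chapter II). So $\mathbb K$ and $\mathbb E_0$ are algebraically independent over $\mathbb K_0$, which gives

$$\mathbb E\,d\mathbb K\cap\mathbb E\,d\mathbb E_0=\mathbb E\,d\mathbb K_0.$$

Taking annihilators yields $d\rho(\mathfrak g_k(\tilde X))=\mathfrak g_k(X)$. $\square$

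**Lemma A.3.** *A field that is solvable using $M$ variables is $M$-tame.*

*Proof.* By Lemma A.2 it suffices to treat $\tilde X$. Its multiples satisfy eq. (2) with the same forms, so we may take $h=1$. Choose an algebraic form $\Omega_M$ with $\Omega_M(\tilde X)=1$. Near a generic point, the Poincaré lemma with parameters gives holomorphic coordinates $y$ such that $\Omega_i\equiv dy_i$ modulo $dy_1,\dots,dy_{i-1}$. Then $\tilde X=\partial/\partial y_M$, and its flow preserves the algebraic forms

$$\Theta_i=\Omega_1\wedge\dots\wedge\Omega_i=dy_1\wedge\dots\wedge dy_i,\qquad i\le M.$$

The Taylor coefficients of $\gamma^*\Theta_i$ of order below $M$ are therefore algebraic first integrals of $\tilde X^{(M)}$. So for $\xi=\sum_j\xi_j\partial_{y_j}$ in $\mathfrak g_M(\tilde X)$, each Lie derivative $\mathcal L_\xi\Theta_i$ has zero $(M-1)$-jet. Its coefficients are $\sum_{j\le i}\partial_j\xi_j$ and $\pm\partial_l\xi_j$ for $j\le i<l$. It follows that the $M$-jet of $\xi_j$ depends only on $y_1,\dots,y_{j-1}$.

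Fields of this triangular shape form a Lie algebra. If two of them have their first $j$ components zero, their bracket has its first $j+1$ components zero. Hence $\delta_M=0$. $\square$

**Lemma A.4.** *Let $X_\varepsilon(x)$ be algebraic in $(\varepsilon,x)$ and holomorphic near a point $(0,x_0)$, with $X_0\ne0$. If $X_\varepsilon$ is $k$-tame for all small $\varepsilon$ outside a countable set, then $X_0$ is $k$-tame.*

*Proof.* Multiplying the family by $h(x)$, we may again take $h=1$.

**Passing to a formal parameter.** Choose an admissible $\varepsilon_0$ that is transcendental over a countable field of definition of the family. Substituting $\varepsilon_0$ for $\varepsilon$ is injective on the field generated over it by $\varepsilon$, $x$ and the coefficients of $X_\varepsilon$. By matching transcendence bases, this substitution extends to an isomorphism $\overline{\mathbb C(\varepsilon,x)}\to\overline{\mathbb C(x)}$ that fixes $x$ and maps $\overline{\mathbb C(\varepsilon)}$ onto $\mathbb C$. So $\delta_k$ also vanishes on $\mathfrak g_k(X_\varepsilon)$ over the ground field $\overline{\mathbb C(\varepsilon)}$.

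Let $I_1,\dots,I_r$ be independent first integrals whose differentials cut out this space. Differentials are taken in the frame variables only. By Puiseux's theorem, after replacing $\varepsilon$ by a power and multiplying the $I_j$ by powers of $\varepsilon$, they are power series in $\varepsilon$ with algebraic coefficients. Write $I_j^0$ for their constant terms.

**Making the limits independent.** This is Ziglin's argument. Suppose that $dI_1\wedge\dots\wedge dI_r$ vanishes to positive order in $\varepsilon$. Then $P(I^0)=0$ for a nonzero complex polynomial $P$, which we take of least degree. By minimality, $(\partial_jP)(I^0)\ne0$ for some $j$. Replace $I_j$ by $P(I)/\varepsilon$. This is again a first integral and a power series. The kernel is unchanged, and the order of vanishing drops by one. After finitely many steps the $dI_j^0$ are independent.

The $I_j^0$ are first integrals of $X_0^{(k)}$, so $\mathfrak g_k(X_0)\subset\ker dI^0$. Some $r\times r$ minor of $dI$ is an invertible power series, so every vector of $\ker dI^0$ is the constant term of a vector in $\ker dI$. Since $\delta_k$ vanishes on $\ker dI$, it vanishes on $\ker dI^0$. $\square$

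**Lemma A.5.** *Let $X$ be $k$-tame and holomorphic near a point of an invariant algebraic submanifold $S$, with $X|_S\ne0$. Then $X|_S$ is $k$-tame, and so is the linearization of $X$ in the directions normal to $S$.*

*Proof.* Choose algebraic coordinates $(x,z)$ with $S=\{z=0\}$, and substitute $z\mapsto\varepsilon z$. For $\varepsilon\ne0$ this is a change of coordinates. The limit at $\varepsilon=0$ is the linearization, and $X|_S$ is a factor of it. Apply Lemmas A.4 and A.2. $\square$

**Lemma A.6.** *Let $dz/du=A(u)z$ be a $2\times2$ system with rational coefficients, whose differential Galois group $\mathcal G$ has non-solvable identity component. Then the induced Riccati field $X$ in the variables $(u,z_1/z_2)$ is not $k$-tame for any $k$.*

*Proof.* The field $X^{(k)}$ is rational. The coefficients of the minimal polynomial of an algebraic first integral are therefore first integrals too, so rational first integrals suffice to define $\mathfrak g_k(X)$.

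Let $\Phi$ be a fundamental matrix, acting by Möbius transformations. The map $\Psi_\Phi(u,c)=(u,\Phi(u)\cdot c)$ sends $\partial_u$ to $X$. Fix a rational first integral $I$ of $X^{(k)}$ and a generic frame $\gamma$ based at a point $(0,c)$. Write $\gamma_u$ for its translate by $(u,0)$. Then $I(\Psi_\Phi\circ\gamma_u)$ is constant in $u$.

Because $d\Phi/du=A\Phi$, this constant is a rational expression in $u$ and the entries of $\Phi(u)$. Galois automorphisms fix constants and replace $\Phi$ by $\Phi Q$. Hence

$$I(\Psi_{\Phi Q}\circ\gamma_u)=I(\Psi_\Phi\circ\gamma_u)\qquad\text{for all }Q\in\mathcal G.$$

The Lie algebra of $\mathcal G$ is a non-solvable subalgebra of $\mathfrak{gl}_2$, so it contains $\mathfrak{sl}_2$. Differentiating in $Q$ shows that $\mathfrak g_k(X)$ contains the jets of the images of $\partial_c$, $c\partial_c$ and $c^2\partial_c$ under $\Psi_\Phi$. Since $\mathfrak{sl}_2$ equals its derived algebra, the brackets $\delta_k$ of these fields span it. As $\partial_c$ vanishes nowhere, $\delta_k$ is not zero on $\mathfrak g_k(X)$. $\square$

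The Airy equation $d^2z/du^2=uz$ has Galois group $\mathrm{SL}_2(\mathbb C)$ (van der Put & Singer, 2003). After rescaling the variables, Lemma A.6 therefore shows that no field of the form

$$(\alpha p^2+\beta u)\,\partial_p+\kappa\,\partial_u,\qquad\alpha\beta\kappa\ne0, \tag{6}$$

is $k$-tame for any $k$.

**Lemma A.7.** *Let $F,G$ be algebraic functions of $(x,y,\varepsilon)$, holomorphic near $(x_0,y_0,0)$. Suppose that $F=F_x=0$ and $F_{xx}F_yG\ne0$ at this point. Then the family $F\partial_x+\varepsilon G\partial_y$, for small $\varepsilon\neq0$, is not tame.*

*Proof.* Substitute $x=x_0+\eta p$, $y=y_0+\eta^2u$ and $\varepsilon=\eta^3$, and divide the field by $\eta$. The result is holomorphic at $\eta=0$, where it equals $(\frac12F_{xx}p^2+F_yu)\partial_p+G\partial_u$ with coefficients evaluated at the given point. This has the form (6), so Lemma A.4 rules out tameness. $\square$

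### A.4 THE UNSOLVABLE ARCHITECTURES

We now prove the negative half of Theorem 3.2. Extend eq. (1) polynomially to complex weights and data, without conjugation. For a given architecture and data class, let $\mathcal F$ be the family of all nonzero fields obtained by allowing:

- any complex $Y$;
- any complex symmetric $\Sigma$ in the general class, and only $\Sigma=I$ in the white class;
- any complex learning rate $\eta_b$, possibly zero, multiplying the equation of layer $b$.

The free entries of almost every dataset are algebraically independent over $\mathbb Q$. Suppose that the flow is solvable for one such dataset, using $M$ variables.

**Step 1: the family $\mathcal F$ is tame.** Field automorphisms of $\mathbb C$ preserve Definition 3.1 and act transitively on algebraically independent tuples of a given length. By Lemma A.3, the flow is thus $M$-tame for every complex dataset with algebraically independent entries.

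Given any complex dataset $\mathcal D_0$, choose $\mathcal D_1$ with entries algebraically independent over $\mathbb Q(\mathcal D_0)$. Then $\mathcal D_0+\varepsilon\mathcal D_1$ has algebraically independent entries for all but countably many $\varepsilon$. Lemma A.4 shows that the flow for $\mathcal D_0$, if nonzero, is $M$-tame.

Next, substitute $W_b/\varepsilon$ for $W_b$ and $Y/\varepsilon$ for $Y$, and multiply the field by $\varepsilon^2$. This reproduces eq. (1) with learning rate $\varepsilon^2$ in layer $b$. Repeating it gives all nonzero rates, and Lemma A.4 gives zero rates.

**Step 2: reduction to four networks.** Tameness of $\mathcal F$ survives three operations.

- *Deleting units.* Set all weights incident to the deleted units to zero. Take $\Sigma$ block diagonal and $Y$ supported on the retained inputs and outputs. The resulting subspace is invariant, and Lemma A.5 applies.
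- *Removing a $1\times1$ layer.* Give it learning rate zero and restrict to the value $1$.
- *Reversing the architecture, in the white class.* Transpose all weights and $Y$.

The white family is also contained in the general one.

Suppose that neither (i) nor (ii) holds. If $d_0=d_B=1$, these operations lead to $(1,2,2,2,1)$. If $\max(d_0,d_B)\ge2$, they lead to white $(2,1,1,1)$ when $B\ge3$, and to white $(2,2,1)$ when $B=2$ and $d_1\ge2$. In the remaining case $B=2$, $d_1=1$, $d_0\ge2$ and the class is general, which leads to $(2,1,1)$. It suffices to show that none of these four families is tame. Unspecified learning rates below equal $1$.

**Step 3: the network $(2,2,1)$.** Take $\Sigma=I$ and $Y=(1,0)$, and write

$$W_1=\begin{pmatrix}v&e\\q&\kappa\end{pmatrix},\qquad W_2=(a,\;p).$$

Linearize along the invariant subspace $e=q=p=0$. With $r=1-av$, this gives $\dot a=vr$, $\dot v=ar$, $\dot\kappa=0$ and

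$$\dot e=-a(ae+\kappa p),\qquad\dot q=rp,\qquad\dot p=rq-\kappa(ae+\kappa p).$$

The quantity $vq+\kappa e-ap$ is conserved. Restrict to the invariant set on which it vanishes, $v=a$, and $\kappa^2=c$ for a fixed transcendental $c>0$. With $s=a^2$,

$$\dot s=2s(1-s),\qquad\dot p=q-(s+c)p,\qquad\dot q=(1-s)p.$$

Thus $z=(p,q)^\top$ satisfies the hypergeometric system

$$\frac{dz}{ds}=\left[\frac1{2s}\begin{pmatrix}-c&1\\1&0\end{pmatrix}+\frac1{2(s-1)}\begin{pmatrix}c+1&-1\\0&0\end{pmatrix}\right]z .$$

Its exponents are $\frac14(-c\pm\sqrt{c^2+4})$ at $s=0$, then $0$ and $\frac12(c+1)$ at $s=1$, and $0$ and $-\frac12$ at infinity. The exponent differences at $0$ and $1$ are irrational. So each of the monodromy matrices $M_0,M_1$ has two distinct eigenvalues, and has the same eigenlines as all its positive powers.

Suppose that the identity component of the Galois group is solvable. By the Lie–Kolchin theorem it preserves a line. It contains positive powers of $M_0$ and $M_1$, so this line is preserved by $M_0$ and $M_1$, and hence by the monodromy at infinity. The three eigenvalues on the line have product $1$. Therefore a sum of three exponents, one from each singular point, is an integer.

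Every such sum differs from $\frac14(\pm c\pm\sqrt{c^2+4})$ by a rational number, and so is irrational. This is a contradiction. Lemmas A.2, A.5 and A.6 now show that the family is not tame.

**Step 4: the network $(2,1,1,1)$.** Take $\Sigma=I$, $Y=(1,0)$ and $\eta_1=\varepsilon$. Write the layers as $(v_1,v_2)$, $a$ and $b$, and put $P=ab$. Restrict to the invariant surface

$$b^2-a^2=1,\qquad v_1^2+v_2^2=1+\varepsilon a^2.$$

In the coordinates $(a,v_1)$, the field is

$$\dot a=F=b\big(v_1-P(1+\varepsilon a^2)\big),\qquad\dot v_1=\varepsilon G=\varepsilon P(1-Pv_1).$$

Consider the point $\varepsilon=0$, $a=i/\sqrt2$, $b=1/\sqrt2$, $v_1=i/2$. The coordinates are valid there, because $b\ne0$ and $v_2^2=5/4$. At this point $P=v_1$ and $dP/da=(a^2+b^2)/b=0$. Hence

$$F=F_a=0,\qquad F_{aa}=-4a,\qquad F_{v_1}=b,\qquad G=5i/8.$$

By Lemmas A.5 and A.7, the family is not tame.

**Step 5: the network $(2,1,1)$.** Take $\Sigma=\operatorname{diag}(1,\varepsilon)$ and $Y=(1,0)$. Write the layers as $(v_1,v_2)$ and $a$, and restrict to the invariant cone $a^2=v_1^2+v_2^2$. In the coordinates $(v_1,v_2)$,

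$$\dot v_1=F=a(1-av_1),\qquad\dot v_2=\varepsilon G=-\varepsilon a^2v_2.$$

Consider a point with $a^4=-1$, $v_1=1/a$ and $v_2^2=2a^2$. There $\partial(av_1)/\partial v_1=(a^2+v_1^2)/a=0$, so

$$F=F_{v_1}=0,\qquad F_{v_1v_1}=-4v_1,\qquad F_{v_2}=-v_1v_2,\qquad G\ne0.$$

By Lemmas A.5 and A.7, the family is not tame.

**Step 6: the network $(1,2,2,2,1)$.** Write the layers as $v$, $A$, $W_3$ and $w^\top$. Take $\eta_3=0$, restrict to $W_3=\operatorname{diag}(\varepsilon,1)$, and divide by the scalar residual. What remains is the gradient field of

$$\varepsilon w_1(A_{11}v_1+A_{12}v_2)+w_2(A_{21}v_1+A_{22}v_2).$$

Linearize along the invariant subspace $v_2=A_{12}=A_{21}=w_2=0$. Then restrict to the invariant set where $v_1=A_{11}=w_1=x$ and $A_{22}=1$. With $\alpha_\pm=v_2\pm iA_{21}$, we obtain

$$\dot x=\varepsilon x^2,\qquad\dot\alpha_\pm=(1\pm ix)w_2+\varepsilon xA_{12},$$

$$\dot w_2=\tfrac12\big((1-ix)\alpha_++(1+ix)\alpha_-\big),\qquad\dot A_{12}=\tfrac12\varepsilon x(\alpha_++\alpha_-).$$

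Substitute

$$\varepsilon=\eta^3,\quad x=i+\eta^2u,\quad\alpha_+=\eta^2a_+,\quad\alpha_-=a_-,\quad w_2=\eta b,\quad A_{12}=\eta e,$$

and divide the field by $\eta$. The result is polynomial in $\eta$. At $\eta=0$ it is

$$\dot u=-1,\qquad\dot a_+=iub,\qquad\dot a_-=2b,\qquad\dot b=a_++\tfrac i2ua_-,\qquad\dot e=0.$$

The cone $a_+a_-=b^2$ is invariant. On it, $p=b/a_-$ satisfies $\dot p=\frac i2u-p^2$, so $(u,p)$ is a factor of the form (6). By Lemmas A.2, A.4 and A.5, the family is not tame.

Steps 3–6 contradict Steps 1–2. This completes the proof of Theorem 3.2. $\square$

### A.5 THE EXTENSIONS

*Proof of Corollary 4.1.* If $d_0=d_B=1$, then for every dataset with $\sigma_x>0$ the flow is a nonzero multiple of the gradient of $W_B\cdots W_1$. Solvability therefore does not depend on the dataset. If $\Sigma=I$ and $d_B=1$, rotating the inputs and rescaling the weights and time turns any $Y\ne0$ into any other. In both cases, the claim follows from Theorem 3.2. $\square$

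*Proof of Corollary 4.2.* Balanced weights have the form $W_1=\mathbf n v^\top$ and $W_2=a\mathbf n^\top$, with $\|\mathbf n\|=1$ and $a^2=\|v\|^2$. The vector $\mathbf n$ is constant along the flow. The pair $(a,v)$ is a factor, and follows the flow of $(d_0,1,1)$ on the cone $a^2=\|v\|^2$.

Suppose that the balanced flow is solvable for a dataset with algebraically independent entries. The first two paragraphs of Step 1 apply to this factor and make it tame over all complex datasets. Deleting inputs then shows that the family in Step 5, which lies on the same cone, is tame. This contradicts Lemma A.7. $\square$

*Proof of Corollary 4.3.* Choose $a$ with $\langle a,x_i\rangle>0$ for all $i$. Take the rows of $W_1$ close to $a^\top$, and take all entries of $W_2,\dots,W_{B-1}$ positive. On this open set every hidden unit is active on every sample. The ReLU gradient field there is the polynomial field (1), which is unsolvable by assumption. $\square$
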